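# A Two-Thirds Power Law for Embeddings in Counting Same-Entity Joins with Statistical Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems for analytical joins over unstructured data use embeddings to decide where to spend a budget of expensive Oracle calls. How much could a better embedding, or a better algorithm, ever save? We answer this question for joins of $k$ tables on one hidden entity, such as "same company" or "same brand". We assume that the Oracle compares any two records without error, and that confidence intervals must be valid on every input, even when the embedding is wrong.

Suppose that some algorithm, with any embedding, reaches an interval of relative width $\varepsilon$ on an instance using $b$ calls. We give one algorithm that reaches the same width on that instance with no embedding and $k^{O(1)}b^{3/2}/\varepsilon$ calls. This holds for `COUNT` and for `SUM` of a positive column. For each fixed $k\ge2$, we construct `COUNT` instances on which this bound is tight up to a constant, for all $\varepsilon$ between $C_k/b$ and $1/10$. At fixed $k$ and $\varepsilon$, an embedding can therefore reduce a cost $q$ to order $q^{2/3}$, and no further.

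## 1 Introduction

Large models let analysts join tables that share no key column. For example, a retailer can count the single-brand outfits in a catalog from photographs alone:

```sql
SELECT COUNT(*) FROM shoes s
JOIN pants p  ON NL('{s.image} and {p.image} have the same brand')
JOIN shirts t ON NL('{p.image} and {t.image} have the same brand')
```

Each evaluation of the predicate is a call to a costly *Oracle*. Two lines of work reduce the number of calls.

**Embedding-guided Sampling.** Zhu, Jin, Mo and Kang [1] propose blocking-augmented sampling (BaS). It labels selected high-similarity tuples exhaustively, samples the others, and reports a confidence interval (CI). They show that BaS approaches the best allocation within its own family. This leaves open how much better an arbitrary algorithm could do, given an arbitrarily good embedding.

**Transitivity.** The predicate above is an equivalence relation. So are the predicates of the Company, Roxford and VeRi workloads in [1], and of every multi-way join evaluated there. BaS does not use this structure. Entity resolution does [2–5], but it recovers the whole partition and so must touch every record.

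**The Value of an Embedding.** Transitivity lets an algorithm rule out false negatives without sampling them. If two clusters are pure, one call between their representatives decides every pair across them. We determine how far this effect can go, for an exact Oracle and CIs that are valid on all inputs. We contribute three results:

1. **A limit on every instance.** Whatever relative width $\varepsilon$ an embedding buys with $b$ calls, our embedding-free algorithm Peel obtains with $k^{O(1)}b^{3/2}/\varepsilon$ calls (Theorem 1). The bound does not depend on table sizes, selectivity or skew.
2. **A matching example.** For fixed $k$ and $C_k/b\le\varepsilon\le1/10$, there are instances where $b$ calls suffice with a correct embedding and $\Omega(b^{3/2}/\varepsilon)$ are necessary without one (Theorem 3).
3. **The best possible rate.** For `COUNT`, fixed $k$, and tables of sizes $N_i\ge C_kb$, the CI width is always $\Omega(\prod_iN_i/b^{k-1/2})$. Some instances attain this rate (Theorem 4). Treating the cross product as an unstructured list gives at best $\prod_iN_i/b$.

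## 2 Query Semantics

**Instances.** There are $k\ge2$ disjoint tables $T_1,\dots,T_k$ of sizes $N_1,\dots,N_k$. Each record $u$ has a known weight $g(u)>0$ and a hidden entity $\kappa(u)$. Let $f_i(x)$ be the total weight of entity $x$ in $T_i$. The answer to the query is

$$J=\sum_xJ(x),\qquad J(x)=\prod_{i=1}^kf_i(x).$$

Unit weights give `COUNT`. Using a positive column as the weights of one table gives `SUM`.

**Oracle.** A call takes any two records, possibly from the same table, and reports whether they have the same entity.

**Embedding.** The embedding $E$ stands for all side information that can be read for free. It may have any form. We call it *correct* if two records have equal vectors exactly when they have the same entity.

**Guarantees.** An algorithm has *budget* $b$ if it never makes more than $b$ calls. It is *valid* if, for every $\kappa$ and every $E$, its interval contains $J$ with probability at least $0.95$. This is the guarantee specified in [1], required here at every finite budget. The bootstrap intervals of BaS are justified asymptotically.

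An algorithm *achieves width* $W$ on $(\kappa,E)$ if its interval has length at most $W$ with probability at least $1/2$. Algorithms may be adaptive, biased and computationally unbounded.

## 3 Background

### 3.1 Sampling the Cross Product

Uniform sampling and BaS treat a join as a list of $\prod_iN_i$ tuples with 0/1 labels.

**Limitations.** An algorithm that reads $b$ labels and is valid for all labelings cannot achieve a `COUNT` width below $\lfloor\prod_iN_i/(10b)\rfloor$, whatever its embedding. With probability at least $0.9$ it misses a random set of that size, whose labels could be all 0 or all 1. This argument is folklore, in the spirit of [10].

### 3.2 Entity Resolution

To *resolve* a set of records, compare each one with a representative of every entity found so far. For $N$ records and $K$ entities this takes at most $NK$ calls. Confirming a correct guess of the partition takes only $N-K+\binom K2$ calls [2–4]. An exponent $3/2$ is therefore already implicit in exact resolution.

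**Limitations.** That calculation does not cover aggregation. The budget may be far below $N$, the number of entities may be far above the budget, and a fast algorithm need not confirm any partition.

## 4 Algorithms with Guarantees

### 4.1 Peel: Blocking without an Embedding

Like BaS, Peel has a blocking regime, a sampling regime and a pilot. The difference is that it blocks entities, where BaS blocks tuples. Given $b$ and $\varepsilon$, set

$$n=800k^3b,\qquad D=\lceil320k^2\sqrt b\,\rceil,\qquad R=\lceil900(12k+100)/\varepsilon\rceil .$$

**Samples.** A *sample at scale* $t=(t_1,\dots,t_k)$ includes each $u\in T_i$ independently with probability $g(u)/(g(u)+t_i)$. Let $\hat f_i(x)$ be the sum of $g(u)+t_i$ over the sampled records of entity $x$ in $T_i$. These variables are independent over $i$ and $x$, and

$$\mathbb E\hat f_i(x)=f_i(x),\qquad \operatorname{Var}\hat f_i(x)=t_if_i(x).\tag{1}$$

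The *fine scale* $s$ is defined as follows. If $N_i\le n$, then $s_i=0$. Otherwise $s_i$ solves $\sum_{u\in T_i}g(u)/(g(u)+s_i)=n$. Define the *sensitivity* of an entity by

$$\gamma(x)=\sum_{i=1}^ks_i\prod_{j\ne i}\bigl(f_j(x)+s_j\bigr).$$

**Pilot.** Give each record the score $g(u)(1-U_u)/U_u$, with independent uniform $U_u\in(0,1)$. In each $T_i$, resolve the records with score above $s_i$ in decreasing order of score. Stop when the $D$-th distinct entity appears, and let $t_i$ be the score at that moment. If this never happens, let $t_i=s_i$. All later steps use fresh randomness.

**Blocking.** Draw a sample at scale $t$ and resolve it. Let $L$ be the set of entities found, and keep a representative of each.

**Sampling.** Repeat the following $R$ times, and let $\hat J$ be the average result.

1. Draw a sample at scale $s$. Compare its records with the representatives of $L$, and compute $\sum_{x\in L}\prod_i\hat f_i(x)$.
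2. Draw a sample at scale $t$. Discard the records that match $L$, resolve the others, and compute $\sum_{x\notin L}\prod_i\hat f_i(x)$.
3. Add the two sums.

**Estimating the Sensitivity.** A *probe* of $x\in L$ draws $10k^3$ samples at scale $s$ and compares their records with the representative of $x$. It substitutes the averages of $\hat f_j(x)$ into the formula for $\gamma(x)$.

Probe each $x\in L$ twenty times. Then run $|L|$ rounds. In each round, find the entity whose probes have the largest median, record that median, and probe the entity again. Let $\hat\Gamma$ be twice the smallest recorded value, or $0$ if $L$ is empty.

**CI.** Return the interval

$$\{y:(\hat J-y)^2\le yz\},\qquad z=\frac{100}R\Bigl(\hat\Gamma+100\prod_it_i\Bigr).\tag{2}$$

If the run would exceed the call limit fixed in Appendix A.2, stop and return $[0,\infty)$.

### 4.2 Audit: Checking an Embedding

Audit answers `COUNT` queries with a budget $b\ge2k$.

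1. Use the embedding to form at most $\sqrt b$ clusters. If there are at most $\sqrt b$ distinct vectors, use one cluster per vector.
2. Pick a representative of each cluster, compare all pairs of representatives, and merge clusters that match. Let $\tilde f_i(x)$ be the size of cluster $x$ in $T_i$.
3. Draw $m=\lfloor b/(2k)\rfloor$ uniform records from each table, with replacement. Let $c_i$ count the draws from $T_i$ that fail to match their representative. Set $r_i=N_i(2c_i+8\ln(20k))/m$.
4. Return $\tilde J\pm B$, where

$$\tilde J=\sum_x\prod_i\tilde f_i(x),\qquad B=\sum_{\emptyset\ne S\subseteq[k]}\ \prod_{i\in S}r_i\cdot\max_x\prod_{i\notin S}\tilde f_i(x).\tag{3}$$

## 5 Theoretical Analysis

We state the results and their intuition here. Appendix A contains the proofs.

### 5.1 No Embedding Saves More Than a Two-Thirds Power

**Theorem 1.** *Let $k\ge2$, $b\ge1$ and $0<\varepsilon\le1$. Peel is valid, never reads the embedding, and has budget $k^{O(1)}b^{3/2}/\varepsilon$. Suppose some valid algorithm with budget $b$ achieves width $\varepsilon J$ on $(\kappa,E)$ for some $E$. Then, on $\kappa$, Peel returns an interval of length at most $\varepsilon J$ with probability at least $0.9$.*

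The competing algorithm may be designed for this one instance. Even so, it overlooks two kinds of change: relabeling about a $1/b$ fraction of the records, and merging about a $1/\sqrt b$ fraction of the entities. Its interval must allow for both. The variance of Peel has two terms, one controlled by each kind of change.

When all entities are small, an embedding saves much less.

**Corollary 2.** *A valid embedding-free variant of Peel has budget $k^{O(1)}b/\varepsilon$. It has the width guarantee of Theorem 1 on every instance in which no entity holds more than a $1/D$ share of the weight of any table.*

### 5.2 Audit Attains the Limit

**Theorem 3.** *Audit is valid. For every $k\ge2$ there are $c,C>0$ such that, whenever $C/b\le\varepsilon\le1/10$, some family $\mathcal F$ of `COUNT` instances with common table sizes has the following properties.*

1. *With a correct embedding and budget $b$, Audit achieves width $\varepsilon J$ on every member of $\mathcal F$.*
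2. *Every valid algorithm that reads no embedding and achieves width $\varepsilon J$ on every member of $\mathcal F$ has budget at least $c\,b^{3/2}/\varepsilon$.*

These instances have about $\sqrt b$ entities. Confirming the entity of a record costs one call, whereas finding it costs about $\sqrt b$. In addition, estimating a proportion takes about $1/\varepsilon$ times as many records as checking the labels that determine it. The proof shows that these two factors multiply, even for adaptive algorithms that compare unidentified records with one another.

### 5.3 The Best Possible Rate Is $b^{-(k-1/2)}$

**Theorem 4.** *For every $k\ge2$ there are $c,C>0$ such that the following hold for `COUNT`.*

1. *If every $N_i\ge Cb$, no valid algorithm with budget $b$ achieves a width below $c\prod_iN_i/b^{k-1/2}$, on any instance and with any embedding.*
2. *Fix $\varepsilon>0$. For all large $b$ there is an instance with every $N_i\ge Cb$ on which Audit, with a correct embedding, achieves width $\min\{\varepsilon J,\ C\prod_iN_i/b^{k-1/2}\}$. Its selectivity $\sigma=J/\prod_iN_i$ is $\Theta_{k,\varepsilon}(b^{-(k-1/2)})$.*

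For fixed $k$ and $\varepsilon$ and large tables, the easiest joins of selectivity $\sigma$ thus cost $\Theta(\sigma^{-2/(2k-1)})$ calls. The unstructured approach of Section 3.1 needs $\Omega(1/\sigma)$.

## 6 Related Work

**Approximate Join Queries.** Joining independent samples goes back at least to ripple join [6], and its variance is studied in [7]. Bifocal sampling [8] treats frequent and rare keys separately, as Peel does. These methods read keys directly, so they do not pay for comparisons. The scores in our pilot are a form of Rosén's order sampling [9].

**Entity Resolution.** Wang et al. [2] and Vesdapunt et al. [3] use transitivity to save calls. Mazumdar and Saha [4, 5] quantify the value of similarity scores for exact recovery under stochastic models of the scores. This is the closest earlier work. To our knowledge, no instance-by-instance bound for approximate aggregation with a same-entity Oracle, and no matching separation, has been published.

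**Approximate Queries over Unstructured Data.** ABae [15] and BaS [1] analyze particular proxy-guided designs. SemCEB [16] compares cardinality estimators for semantic operators empirically.

**Untrusted Advice.** Our embedding plays the role of the proof in a non-interactive proof of proximity [11]. Comparing against an always-correct algorithm tailored to the input is the viewpoint of instance complexity [12]. We also borrow two techniques. Lemma 9 uses the list-coloring recursion of Gamarnik and Katz [13]. Estimating a noisy maximum with linearly many probes is in the spirit of median elimination [14].

## 7 Conclusion

For same-entity joins with valid CIs and a fixed number of tables, giving up the embedding turns a budget $b$ into $O(b^{3/2}/\varepsilon)$, and this is tight. There is polynomial room to improve on cross-product sampling by using embeddings to propose clusters and the Oracle to check them.

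Our constants are large, and we have run no experiments. The separations use a correct embedding. Noisy Oracles, self-joins, `AVG`, and joins on several different hidden keys remain open.

## References

1. Y. Zhu, T. Jin, C. Mo, D. Kang. Accelerating approximate analytical join queries over unstructured data with statistical guarantees. arXiv:2603.16153, 2026.
2. J. Wang, G. Li, T. Kraska, M. Franklin, J. Feng. Leveraging transitive relations for crowdsourced joins. SIGMOD 2013.
3. N. Vesdapunt, K. Bellare, N. Dalvi. Crowdsourcing algorithms for entity resolution. PVLDB 2014.
4. A. Mazumdar, B. Saha. A theoretical analysis of first heuristics of crowdsourced entity resolution. AAAI 2017.
5. A. Mazumdar, B. Saha. Query complexity of clustering with side information. NeurIPS 2017.
6. P. Haas, J. Hellerstein. Ripple joins for online aggregation. SIGMOD 1999.
7. D. Huang, D. Y. Yoon, S. Pettie, B. Mozafari. Joins on samples: a theoretical guide for practitioners. PVLDB 2019.
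8. S. Ganguly, P. Gibbons, Y. Matias, A. Silberschatz. Bifocal sampling for skew-resistant join size estimation. SIGMOD 1996.
9. B. Rosén. On sampling with probability proportional to size. J. Statist. Plann. Inference, 1997.
10. R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist., 1956.
11. T. Gur, R. Rothblum. Non-interactive proofs of proximity. ITCS 2015.
12. T. Grossman, I. Komargodski, M. Naor. Instance complexity and unlabeled certificates in the decision tree model. ITCS 2020.
13. D. Gamarnik, D. Katz. Correlation decay and deterministic FPTAS for counting list-colorings of a graph. SODA 2007.
14. E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.
15. D. Kang et al. Accelerating approximate aggregation queries with expensive predicates. PVLDB 2021.
16. A. Zimmerer et al. SemCEB: a cardinality estimation benchmark for semantic operators. arXiv:2606.23081, 2026.

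## A Theoretical Justification

### A.1 Every Valid Interval Allows for Relabeling and Merging

Call a scale $t$ *admissible* if, for each $i$, either $t_i=s_i$, or $t_i>0$ and $\sum_x\min\{1,f_i(x)/t_i\}\ge D/2$.

**Lemma 5.** *Suppose a valid algorithm with budget $b$ achieves width $W$ on $(\kappa,E)$. Then*

*(a) $\gamma(x)\le3kW$ for every entity $x$;*

*(b) $\prod_it_i\le W$ for every admissible $t$.*

*Proof.* We use two observations.

*Indistinguishability.* Let $(\kappa_0,\kappa_1)$ be a random pair of instances, with answers $J_0,J_1$. Suppose that:

- on any fixed list of $b$ calls, both agree with $\kappa$ with probability at least $0.9$;
- $J_1-J_0\ge G$ with probability at least $0.8$.

Then $W\ge G$. To see this, run the algorithm on all three instances with the same $E$ and the same random seed. The three outputs coincide with probability at least $0.9$. By validity on $\kappa_0$ and $\kappa_1$, the output on $\kappa$ has length at least $G$ with probability at least $1-0.1-0.2-2(0.05)>1/2$.

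*Random subsets.* Suppose numbers $a_j\ge0$ satisfy $\sum_j\min\{1,a_j/\tau\}\ge40k/p$. Keep each independently with probability $p$. Then the kept numbers sum to at least $\tau$, except with probability $1/(10k)$. Indeed, the sum $Y$ of the kept values $\min\{1,a_j/\tau\}$ has mean $\mu\ge40k$ and variance at most $\mu$. Chebyshev's inequality gives $\Pr[Y<1]\le4/\mu$.

Let $A$ contain each record independently with probability $\lambda=1/(20k^2b)$. Let $\alpha_i$ be the weight of $A\cap T_i$. If $s_i>0$, then $\sum_{u\in T_i}\min\{1,g(u)/s_i\}\ge n=40k/\lambda$. So for each $i$, we have $\alpha_i\ge s_i$ except with probability $1/(10k)$. In both parts, $\kappa_0$ is obtained from $\kappa$ by giving each record of $A$ a new entity of its own.

(a) Let $\kappa_1$ assign all of $A$ to $x$. A fixed list of $b$ calls touches $A$ with probability at most $2b\lambda\le1/40$.

Let $f'_j$ be the weight of $x$ in $T_j\setminus A$. By Markov's inequality, $f'_j\ge(1-1/k)f_j(x)$ for all $j$, except with probability $k^2\lambda\le0.05$. Hence, with probability at least $0.85$, every $i$ satisfies

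$$J_1-J_0=\prod_j(f'_j+\alpha_j)-\prod_jf'_j\ \ge\ \alpha_i\prod_{j\ne i}(f'_j+\alpha_j)\ \ge\ \frac{s_i}3\prod_{j\ne i}(f_j(x)+s_j).$$

The last step uses $(1-1/k)^{k-1}\ge1/3$. Averaging over $i$ gives $J_1-J_0\ge\gamma(x)/(3k)$.

(b) Independently color each entity of $\kappa$. It receives each color $i\in[k]$ with probability $p=1/(4k\sqrt b)$, and otherwise stays uncolored. Let $\kappa_1$ merge $A$ and all colored entities into one entity.

The answer to a call can change only if the call touches $A$ or compares two distinct colored entities. For a fixed list of $b$ calls, this has probability at most $2b\lambda+b(kp)^2\le1/40+1/16<0.1$.

If $t_i=s_i$, put $B_i=A\cap T_i$. Otherwise let $B_i$ be the records of $T_i$ whose entity has color $i$. Since $D/2\ge40k/p$, with probability at least $0.9$ every $B_i$ has weight at least $t_i$.

Every tuple in $B_1\times\dots\times B_k$ matches under $\kappa_1$. None matches under $\kappa_0$, because it contains either a record of $A$ or two records of different colors. Every match under $\kappa_0$ remains a match under $\kappa_1$. Therefore $J_1-J_0\ge\prod_it_i$. ∎

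### A.2 Peel Matches Every Embedding

We first analyze Peel without its call limit. For $\tau\ge0$, let $K_i(\tau)$ be the number of entities that have a record in $T_i$ with score above $\tau$. Put $\varphi_i(\tau)=\mathbb EK_i(\tau)$.

A score exceeds $\tau$ with probability $g(u)/(g(u)+\tau)$. So $\varphi_i(\tau)$ is also the expected number of entities in a sample of $T_i$ at scale $\tau$. The function $\varphi_i$ is continuous and strictly decreases to $0$. For $\tau>0$, it is at most $\sum_x\min\{1,f_i(x)/\tau\}$.

**Lemma 6.** *With probability at least $0.99$, the pilot is good: $t$ is admissible and $\varphi_i(t_i)\le2D$ for all $i$.*

*Proof.* $K_i(\tau)$ is a sum of independent indicators, so its variance is at most its mean.

Suppose $\varphi_i(t_i)>2D$. Then the solution $\tau^+$ of $\varphi_i(\tau)=2D$ exceeds $t_i$, and so $K_i(\tau^+)<D$. By Chebyshev's inequality this has probability at most $2/D$.

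Suppose $t_i>s_i$ and $\varphi_i(t_i)<D/2$. Then $T_i$ has at least $D$ entities, so $\varphi_i(\tau)=D/2$ has a solution $\tau^-<t_i$, and $K_i(\tau^-)\ge D$. This also has probability at most $2/D$.

Summing over the tables gives $4k/D\le0.01$. ∎

Let $\Gamma=\max_{x\in L}\gamma(x)$, with $\Gamma=0$ if $L$ is empty.

**Lemma 7.** *Fix any outcome of the pilot. Then $\mathbb E[\hat J\mid L]=J$. With probability at least $0.99$ over $L$,*

$$\operatorname{Var}(\hat J\mid L)\le\frac JR\Bigl(\Gamma+100\prod_it_i\Bigr).$$

*Proof.* By (1) and independence, at scale $t$ the product $\prod_i\hat f_i(x)$ has mean $J(x)$ and variance

$$J(x)\Bigl[\prod_i(f_i(x)+t_i)-\prod_if_i(x)\Bigr].$$

The same holds at scale $s$, where telescoping bounds the bracket by $\gamma(x)$. Different entities contribute independently. Hence one repetition is unbiased and has variance at most $J\Gamma+V$, where

$$V=\sum_{x\notin L}J(x)\prod_i(f_i(x)+t_i).$$

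For an entity with $J(x)>0$,

$$\Pr[x\notin L]=\prod_i\ \prod_{u\in T_i:\,\kappa(u)=x}\frac{t_i}{g(u)+t_i}\ \le\ \prod_i\frac{t_i}{f_i(x)+t_i}.$$

This uses $\prod_u(1+g(u)/t_i)\ge1+f_i(x)/t_i$. Both sides vanish if some $t_i=0$. Thus $\mathbb EV\le J\prod_it_i$, and Markov's inequality finishes the proof. ∎

**Lemma 8.** *Given $L$, each of the inequalities $\hat\Gamma\ge\Gamma$ and $\hat\Gamma\le4\Gamma$ holds with probability at least $0.99$.*

*Proof.* In a probe, the estimate of $f_j=f_j(x)$ has variance $s_jf_j/(10k^3)\le(f_j+s_j)^2/(40k^3)$. So it errs by more than $(f_j+s_j)/(2k)$ with probability at most $1/(10k)$. Since $(1\pm\frac1{2k})^{k-1}\in[\frac12,2]$, the probe lies in $[\gamma(x)/2,2\gamma(x)]$ with probability at least $0.9$.

Imagine an infinite sequence of independent probes for each entity. For $j\ge20$, call $(x,j)$ *bad* if the median of the first $j$ probes lies outside that interval. By Hoeffding's inequality, the expected number of bad pairs for a given $x$ is at most $\sum_{j\ge20}e^{-0.32j}<0.01$.

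Fix an entity with $\gamma(x)=\Gamma$. If it has no bad pair, every recorded value is at least $\Gamma/2$, and so $\hat\Gamma\ge\Gamma$.

If $\hat\Gamma>4\Gamma$, every recorded value exceeds $2\Gamma$. Each of the $|L|$ rounds then uses a different bad pair. By Markov's inequality this has probability at most $0.01$. ∎

**Proof of Theorem 1.**

*Coverage.* By Lemmas 7 and 8, the conditional variance of $\hat J$ is at most $Jz/100$, except with probability $0.02$. By Chebyshev's inequality, $(\hat J-J)^2$ is at most 100 times that variance, except with probability $0.01$. So (2) contains $J$ with probability at least $0.97$ on every instance. Replacing the output by $[0,\infty)$ cannot reduce coverage.

*Cost.* The pilot makes at most $knD$ calls in expectation. Now fix a good pilot. A sample at scale $s$ or $t$ has at most $kn$ records in expectation, since $t_i\ge s_i$. A sample at scale $t$ has at most $2kD$ entities in expectation. In particular, $\mathbb E|L|\le2kD$.

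Conditioning on the inclusion of one record raises the expected number of entities by at most one. So resolving a sample at scale $t$ costs at most $kn(1+2kD)$ in expectation. Comparing a fresh sample with $L$ costs at most $2k^2nD$ in expectation. There are $21|L|$ probes, each of expected cost at most $10k^4n$.

Thus the expectation of the cost, counted only when the pilot is good, is at most some

$$q_0=O(k^5nD+Rk^2nD)=k^{O(1)}b^{3/2}/\varepsilon .$$

Set the call limit to $100q_0$. The probability that the pilot is good and the run is stopped is at most $0.01$.

*Width.* With probability at least $0.94$, the pilot is good, the run completes, the interval contains $J$, and $\hat\Gamma\le4\Gamma$. Lemma 5 with $W=\varepsilon J$ then gives

$$z\le\frac{100(12k+100)\,\varepsilon J}R\le\frac{\varepsilon^2J}9 .$$

Since the interval contains $J$, we have $\hat J\le J+\sqrt{Jz}\le4J/3$. The length of (2) is

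$$\sqrt{4\hat Jz+z^2}\le\varepsilon J\sqrt{16/27+1/81}\le\varepsilon J.\qquad∎$$

**Proof of Corollary 2.** Let $\tau_i$ be the total weight of $T_i$ divided by $D$. Skip the pilot, and use $\tau/k$ in place of both $s$ and $t$, including in the definition of $\gamma$. Lemmas 7 and 8 hold for any fixed scales, so this variant is valid. Each sample has at most $k^2D$ records in expectation. The expected cost is therefore $k^{O(1)}RD^2=k^{O(1)}b/\varepsilon$, and we stop at 100 times this bound.

If every $f_i(x)\le\tau_i$, then $\sum_x\min\{1,f_i(x)/\tau_i\}=D$. So $\tau$ is admissible, and Lemma 5(b) gives $\prod_i\tau_i\le\varepsilon J$. The new sensitivities are at most $(1+1/k)^{k-1}\prod_i\tau_i\le3\varepsilon J$. The width calculation above now applies. ∎

### A.3 Audit Is Valid

Audit makes at most $b/2+km\le b$ calls. Call a record *misplaced* if it does not match its representative.

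Suppose $T_i$ has more than $r_i$ misplaced records. Then $\mu=\mathbb Ec_i$ satisfies $\mu>8\ln(20k)$ and $c_i<\mu/2$. By the Chernoff bound this has probability at most $e^{-\mu/8}\le1/(20k)$. So with probability at least $0.95$, each $T_i$ has at most $r_i$ misplaced records.

After merging, the representatives have distinct entities. Hence a tuple with no misplaced record is counted in $J$ exactly when it is counted in $\tilde J$.

Now fix a nonempty set $S$ of misplaced positions, and fix the records in those positions. There are at most $\prod_{i\in S}r_i$ choices of these records. If the tuple is counted in $\tilde J$, its other records lie in the cluster of the fixed records. If it is counted in $J$, they lie in the unique cluster whose representative matches the fixed records. In either case there are at most $\max_x\prod_{i\notin S}\tilde f_i(x)$ completions.

So tuples with a misplaced record contribute between $0$ and $B$ to each of $J$ and $\tilde J$. Therefore $|J-\tilde J|\le B$. ∎

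With a correct embedding and at most $\sqrt b$ entities, every $c_i$ is zero. Then

$$r_i\le C_1N_i/b,\tag{4}$$

where $C_1$ depends only on $k$.

### A.4 Each Call Reveals Little without an Embedding

Let $M\ge100$, $0<a\le1/4$ and $0<\delta\le0.4a$. Take $M$ *live* entities and $M$ *dead* entities. The distribution $w$ gives mass $a/M$ to each live entity and $(1-a)/M$ to each dead one. Define $w'$ in the same way, with $a+\delta$ in place of $a$. All masses are at most $1/M$, and $|w_y-w'_y|=\delta/M$.

Put $d=\lfloor M/100\rfloor$. A *sparse system* is a finite set of variables with constraints of the forms $X_u\ne X_v$ and $X_u\ne y$, in which each variable occurs in at most $d$ constraints. Let $P$ and $P'$ be the laws of independent draws from $w$ and from $w'$, each conditioned on the constraints.

**Lemma 9.** *In a sparse system, for all $u$ and $y$, either $P(X_u=y)=P'(X_u=y)=0$, or*

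$$P(X_u=y)=w_yh,\qquad P'(X_u=y)=w'_yh',$$

*where $0<h,h'\le1.02$ and $|\ln(h/h')|\le3\delta$.*

*Proof.* We use induction on the number of variables. Delete $u$ and its constraints. Let $Z_y$ be the probability, in the remaining system, that the value $y$ would violate none of the deleted constraints. Then

$$P(X_u=y)=w_yZ_y/Z,\qquad Z=\sum_xw_xZ_x .$$

Each assignment of the other variables excludes at most $d$ values, so $Z\ge1-d/M\ge0.99$. Thus $h=Z_y/Z\le1.02$. The same holds for the primed quantities.

If $X_u\ne y$ is a constraint, then $Z_y=Z'_y=0$. Otherwise, list the distinct neighbors of $u$ as $v_1,v_2,\dots$, and write $Z_y=\prod_j(1-p_j)$. Here $p_j$ is the probability that $X_{v_j}=y$, given that the earlier neighbors differ from $y$. Each earlier neighbor has lost a constraint and gained one. So $p_j$ is a marginal of a smaller sparse system. By induction,

$$p_j,p'_j\le\frac{1.02}M,\qquad|p_j-p'_j|\le\frac{1.02\,\delta}M+\frac{1.02\cdot3\delta}M=\frac{4.08\,\delta}M .$$

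The logarithms of $1-p_j$ and $1-p'_j$ therefore differ by at most $5\delta/M$. Summing over at most $d$ neighbors gives $|\ln(Z_y/Z'_y)|\le\delta/20$.

It follows that $|Z_x-Z'_x|\le\delta/20$ for every $x$. Since $\sum_x|w_x-w'_x|=2\delta$, we get $|Z-Z'|\le2.05\,\delta$, and so $|\ln(Z/Z')|\le2.1\,\delta$. Hence $|\ln(h/h')|\le3\delta$. ∎

**Lemma 10.** *Fix the entities in $T_2,\dots,T_k$. Draw those in $T_1$ independently, either all from $w$ or all from $w'$. For any embedding-free algorithm with budget $q$, the Kullback–Leibler divergence of its output under $w$ from its output under $w'$ is $O(q\delta^2/(aM))$. The constant is absolute.*

*Proof.* By convexity, we may fix the algorithm's random seed. By data processing, we may add information to its transcript. We reveal all entities in $T_2,\dots,T_k$ at the start. We reveal the entity of a hidden record as soon as it receives a "yes" answer or has taken part in $d$ calls.

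Given any history, the hidden records form a sparse system, with law $P$ or $P'$. Indeed, they have received only "no" answers, and revealing $X_v=y$ turns a constraint $X_u\ne X_v$ into $X_u\ne y$.

Set $\ell_y=2\delta/a$ for live $y$ and $\ell_y=5\delta$ for dead $y$. By Lemma 9, a possible event $X_u=y$ has probability at most $1.02\,w_y$ under $P$, and its log-likelihood ratio has absolute value at most $\ell_y$. Also,

$$\ell_y\le1,\qquad w_y\ell_y\le\frac{5\delta}M,\qquad w_y\ell_y^2\le\frac{7\delta^2}{aM}.$$

At each step, the two laws of the outcome $o$ have the same support. Their divergence is $\sum_oP(o)\,\psi(\ln(P'(o)/P(o)))$, where $\psi(\xi)=e^\xi-1-\xi=O(\xi^2)$ for $|\xi|\le2$. There are three kinds of informative step.

1. *A hidden record is compared with a revealed record of entity $y$.* The answer "yes" contributes $O(w_y\ell_y^2)=O(\delta^2/(aM))$. The answer "no" has probability at least $0.98$ under both laws, and these probabilities differ by $O(w_y\ell_y)=O(\delta/M)$. So it contributes $O(\delta^2/M^2)$.

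2. *Two hidden records are compared.* The outcome $X_u=X_v=y$ has probability $P(X_u=y)\,P(X_v=y\mid X_u=y)$. Both factors are marginals of sparse systems. So this outcome has probability $O(w_y/M)$ and absolute log-likelihood ratio at most $2\ell_y$. The $2M$ such outcomes contribute $O(\delta^2/(aM))$ in total. Their total probability is at most $1.02/M$ under both laws and differs between them by $O(\delta/M)$. So "no" again contributes $O(\delta^2/M^2)$.

3. *A record is revealed after $d$ calls.* This contributes $O(\sum_yw_y\ell_y^2)=O(\delta^2/a)$. It happens at most $2q/d=O(q/M)$ times.

The chain rule for divergence gives the claim. ∎

**Proof of Theorem 3.** Validity was shown in A.3. Put

$$M=\lfloor\sqrt b/2\rfloor,\qquad a=\frac{2^{k+2}C_1}{\varepsilon b},\qquad\delta=4\varepsilon a.$$

If $C$ is large enough, then $a\le1/4$, $M\ge100$ and $C_1/b\le1/M$. Also $\delta\le0.4a$.

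All tables have $N$ records, where $N$ is a large multiple of $M$. Each of $T_2,\dots,T_k$ has $N/M$ records of each live entity. If $T_1$ has $\Lambda$ records of live entities, then $J=\Lambda(N/M)^{k-1}$. The family $\mathcal F$ consists of the instances in which

- $T_1$ uses only the $2M$ entities, with at most $N/M$ records of each, and
- $aN/2\le\Lambda\le(1+\varepsilon)aN$.

*Part 1.* There are at most $\sqrt b$ entities. By (3) and (4),

$$2B\le2^{k+1}\,\frac{C_1N}b\Bigl(\frac NM\Bigr)^{k-1}=\frac{\varepsilon aN}2\Bigl(\frac NM\Bigr)^{k-1}\le\varepsilon J .$$

*Part 2.* By the law of large numbers, we can choose $N$ so that each of the following holds with probability at least $0.99$. Drawing $T_1$ from $w$ gives a member of $\mathcal F$. Drawing it from $w'$ gives $\Lambda\ge(1+3\varepsilon)aN$.

Consider the event that the algorithm's upper endpoint is below $(1+3\varepsilon)aN(N/M)^{k-1}$. On a member of $\mathcal F$, with probability at least $0.45$ the interval contains $J$ and has length at most $\varepsilon J$. The event then occurs, because $(1+\varepsilon)^2<1+3\varepsilon$. So it has probability at least $0.44$ under $w$. By validity, it has probability at most $0.06$ under $w'$.

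By Pinsker's inequality the divergence exceeds $1/4$. Lemma 10 then gives

$$q=\Omega\Bigl(\frac{aM}{\delta^2}\Bigr)=\Omega\Bigl(\frac M{\varepsilon^2a}\Bigr)=\Omega_k\Bigl(\frac{b^{3/2}}\varepsilon\Bigr).\qquad∎$$

### A.5 The Best Possible Rate

**Proof of Theorem 4.**

*Part 1.* Take $C\ge1600k^3$, so that $N_i\ge2n$. Then $s_i=N_i/n-1\ge N_i/(2n)$.

If some entity has $f_1(x)\ge N_1/D$, the term $i=2$ of $\gamma(x)$ is at least $(N_1/D)\prod_{j\ge2}s_j$. Otherwise, the scale $(N_1/D,s_2,\dots,s_k)$ is admissible. In both cases, Lemma 5 shows that any achieved width satisfies

$$W\ge\frac{\prod_iN_i}{3kD(2n)^{k-1}}=\Omega_k\Bigl(\frac{\prod_iN_i}{b^{k-1/2}}\Bigr).$$

*Part 2.* Let $M=\lfloor\sqrt b/(k+1)\rfloor$, and let $H$ be an integer that depends only on $k$ and $\varepsilon$. All tables have $N$ records, where $N$ is a large multiple of $bM$. Create $M$ shared entities, each with $HN/b$ records in every table. This is possible for large $b$. Split the rest of each table evenly among $M$ entities private to that table. There are at most $\sqrt b$ entities, and

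$$J=M(HN/b)^k=\Theta_k\bigl(H^kN^k/b^{k-1/2}\bigr).$$

We bound the terms of (3) using (4). If $|S|\le k-2$, private entities give a zero product, so the term is $O_{k,H}(N^k/b^k)$. The term $S=[k]$ is $O_k(N^k/b^k)$. Each term with $|S|=k-1$ is at most $(C_1N/b)^{k-1}N/M$.

For large $b$, it follows that $2B\le CN^k/b^{k-1/2}$, with $C$ depending only on $k$. Choosing $H$ large enough also gives $2B\le\varepsilon J$. ∎
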